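# A Rank Condition for Root-n Estimation in Quantile Regression With Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

For quantile regression that is linear at every level and has mismeasured covariates, Wei and Carroll (2009) obtained consistency without a rate, and asymptotic normality when every coefficient function is a linear spline with known knots. We show that only the coefficient of interest needs to be finite dimensional. If it lies in a smooth $q$-parameter family and an explicit matrix has rank $q$, it has a root-$n$ consistent, asymptotically normal estimator. The intercept and the other coefficients need only be continuous, with exponential tails. Moment and nonsingularity conditions on the design replace the assumption of a unique root. With replicates, the covariate and error distributions may both be unknown.

In a design with a normally mismeasured control variable, the rank condition is also necessary for locally uniform root-$n$ estimation in Lipschitz families, provided that on some interval the coefficient is analytic and nonconstant and the intercept is nowhere analytic. Failure can be severe. In the same design, near a linear intercept and a nonconstant linear effect, a $q$-parameter polynomial effect of a covariate with $r$ values is estimable at the root-$n$ rate if $r>q$, and no faster than a power of $1/\log n$ if $r\le q$.

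**Keywords:** Deconvolution; Measurement error; Method of moments; Minimax lower bound; Quantile regression; Semiparametric model

## 1. INTRODUCTION AND MOTIVATION

Regression quantiles (Koenker and Bassett 1978) describe the effect of a covariate by a curve indexed by the quantile level. Often one such curve is of interest, and a few parameters describe it adequately (Frumento and Bottai 2016). The intercept curve is different. It carries the distribution of the regression error, which quantile regression is meant to leave unspecified.

This freedom is costly when the covariates $\mathbf x$ are seen only through a surrogate $\mathbf w$. With constant slopes and normal $(\mathbf x,\mathbf w)$, estimating the intercept is a normal deconvolution problem, for which rates over smoothness classes are logarithmic (Fan 1991; Hall and Lahiri 2008). This paper asks when the curve of interest escapes that difficulty.

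The closest work is Wei and Carroll (2009). Their Theorem 1 gives uniform consistency, assuming bounded covariates, a consistent estimator of $f(\mathbf x|\mathbf w)$, and a unique root of their population equations. Their Theorem 2 gives the root-$n$ rate when all coefficients, including the intercept, are linear splines with known knots. They conjectured that a nonparametric estimate of $f(\mathbf x|\mathbf w)$ might destroy the parametric rate.

Among other approaches, Schennach (2008) used instruments, and Wang, Stefanski, and Zhu (2012) corrected a smoothed loss for normal or Laplace errors. Firpo, Galvao, and Song (2017) used replicates and obtained asymptotic normality under conditions on a nonparametric first step. Hausman et al. (2021) and Su (2026) studied sieve likelihood for errors in the response. We know of no root-$n$ result for a nonconstant coefficient that allows normal errors and a merely continuous intercept.

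We work with independent copies of $(y,\mathbf w)$, where

$$y=\mathbf x^\top\beta_0(u),\qquad \mathbf x=(1,x_1,\dots,x_d)^\top, \tag{1}$$

and $u$ is uniform on $(0,1)$ and independent of $(\mathbf x,\mathbf w)$. When $\mathbf x^\top\beta_0(\tau)$ increases in $\tau$, this is the model of Wei and Carroll with their surrogacy condition. The target is $g_0=\mathbf c^\top\beta_0$ for a given vector $\mathbf c$, typically a coordinate vector. For a parametric $g_0$ satisfying a rank condition, we strengthen consistency to root-$n$ normality while the other coefficients remain nonparametric. We then show that the rank condition cannot be dropped.

Several ingredients are borrowed:

- Moments of random coefficients were used by Beran and Hall (1992), related to the support of the covariates by Hermann and Holzmann (2021), and fitted to a parametric slope distribution by Gao and Pesaran (2023).
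- Correcting polynomial regression for measurement error follows Hausman et al. (1991).
- Our starting value uses Gaussian quadrature (Golub and Welsch 1969), as Lindsay (1989) and Wu and Yang (2020) did for mixtures.
- The first lower bound follows van der Vaart (1991) and Escanciano (2020) in exploiting smoothness of the adjoint score operator.
- The second uses moment matching, as in Wu and Yang, and Chebyshev curves like those of Bos et al. (2006).

Section 2 derives the moment equations, and Section 3 gives the algorithm. Section 4 states its asymptotic properties, Section 5 the lower bounds, and Section 6 some limitations. Proofs are in the Appendix.

## 2. SEMIPARAMETRIC MOMENT EQUATIONS

### 2.1 Preliminaries

Let $\mathbf x^{[j]}$ list the monomials of degree $j$ in the $d+1$ coordinates of $\mathbf x$, scaled so that $(\mathbf x^\top\mathbf b)^j=\mathbf x^{[j]\top}\mathbf b^{[j]}$. Since the first coordinate is 1, its entries form a basis of the polynomials of degree at most $j$ in $x_1,\dots,x_d$. Let $\mathbf z_j=\mathbf z_j(\mathbf w)$ be a vector of the same length. By (1),

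$$E(\mathbf z_jy^j)=\Gamma_j\mu_j,\qquad \Gamma_j=E(\mathbf z_j\mathbf x^{[j]\top}),\qquad \mu_j=\int_0^1\beta_0(\tau)^{[j]}\,d\tau .$$

Given an estimator $\hat\Gamma_j$, put

$$\hat\mu_j=\hat\Gamma_j^{-1}n^{-1}\sum_{i=1}^n\mathbf z_j(\mathbf w_i)y_i^j,\qquad \hat m_j(\mathbf c)=\mathbf c^{[j]\top}\hat\mu_j, \tag{2}$$

using a generalized inverse if necessary. Then $\hat m_j(\mathbf c)$ estimates $\int_0^1 g_0^j$, which involves no other coefficient function.

### 2.2 Two Obstacles

Suppose that $g_0=g_{\theta_0}$ belongs to a family $\{g_\theta:\theta\in\Theta\subset\mathbf R^q\}$ with gradient $\dot g_\theta$. For a fixed $M$, we match $\hat{\mathbf m}=\{\hat m_j(\mathbf c)\}_{j\le M}$ to $\mathbf m(\theta)=(\int_0^1g_\theta^j)_{j\le M}$.

These moments depend on $g_0$ only through the distribution of $g_0(u)$, which creates two obstacles. Globally, they cannot distinguish $g_0$ from a rearrangement of it. We handle this with a consistent starting value, whose rate is irrelevant. Locally, some directions of $\theta$ may leave the moments unchanged to first order. This is governed by the $M\times q$ matrix

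$$J_M(\theta)=\Big(j\int_0^1g_\theta^{\,j-1}\dot g_\theta^\top\,d\tau\Big)_{j=1,\dots,M},\qquad J_M=J_M(\theta_0).$$

The *rank condition* is that $J_M$ has rank $q$.

## 3. ESTIMATION ALGORITHM

### 3.1 Preliminaries

Given numbers $m_0=1,m_1,m_2,\dots$, let $K\le n$ be the largest integer for which $H=(m_{i+j})_{0\le i,j<K}$ is positive definite. Put $H^+=(m_{i+j+1})_{0\le i,j<K}$, and let $\mathbf e_0,\dots,\mathbf e_{K-1}$ be the coordinate vectors. Let $\lambda_l$ and $\mathbf o_l$ be the eigenvalues and orthonormal eigenvectors of $H^{-1/2}H^+H^{-1/2}$. The *quadrature distribution* puts mass $(\mathbf o_l^\top H^{1/2}\mathbf e_0)^2$ at $\lambda_l$.

We apply this construction in the directions

$$\mathbf v_0=E\mathbf x,\qquad \mathbf v_l^\pm=E\{\mathbf x(1\pm x_l)^2\},\quad l=1,\dots,d.$$

For each such $\mathbf v$, the function $\mathbf v^\top\beta_0$ is a nonnegative combination of conditional quantile functions, so it is increasing. The matrix $S=E(\mathbf x\mathbf x^\top)$ has rows $\mathbf v_0^\top$ and $(\mathbf v_l^+-\mathbf v_l^-)^\top/4$. Let $\hat S$ be formed in the same way from estimates $\hat{\mathbf v}_0,\hat{\mathbf v}_l^\pm$.

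### 3.2 Basic Algorithm

Write $\|\cdot\|_k$ for the norm of $L^k(0,1)$, and fix a positive definite $M\times M$ matrix $\Omega$.

**Step 1.** Let $\tilde Q_0$ and $\tilde Q_l^\pm$ be the quantile functions of the quadrature distributions for $\{\hat m_j(\hat{\mathbf v}_0)\}_j$ and $\{\hat m_j(\hat{\mathbf v}_l^\pm)\}_j$. Set

$$\tilde\beta=\hat S^{-1}\Big(\tilde Q_0,\ \frac{\tilde Q_1^+-\tilde Q_1^-}{4},\dots,\frac{\tilde Q_d^+-\tilde Q_d^-}{4}\Big)^\top. \tag{3}$$

**Step 2.** Choose $\tilde\theta$ to minimize $\|g_\theta-\mathbf c^\top\tilde\beta\|_2$ to within $1/n$.

**Step 3.** Put $\tilde J=J_M(\tilde\theta)$ and $\tilde A=(\tilde J^\top\Omega\tilde J)^{-1}\tilde J^\top\Omega$. Starting from $\tilde\theta$, apply the map

$$\theta\mapsto\theta+\tilde A\{\hat{\mathbf m}-\mathbf m(\theta)\} \tag{4}$$

$\lceil\log n\rceil$ times, and call the result $\hat\theta_n$. If $\tilde A$ is undefined or an iterate leaves $\Theta$, set $\hat\theta_n=\tilde\theta$.

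### 3.3 Information on the Measurement Error

The algorithm needs estimates of $\Gamma_j$ and of the moments of $\mathbf x$ up to order three. Two designs provide them, assuming that the covariates and errors have moments of all orders.

*Known distribution of $\mathbf x$ given $\mathbf w$.* Take $\mathbf z_j=E(\mathbf x^{[j]}|\mathbf w)$. Then $\Gamma_j=E(\mathbf z_j\mathbf z_j^\top)$, and sample means estimate everything required. The matrix $\Gamma_j$ is nonsingular if and only if no nonzero polynomial $P$ of degree at most $j$ has $E\{P(x_1,\dots,x_d)|\mathbf w\}=0$.

*Replicates with unknown distributions.* Let $\mathbf w^{(l)}=\mathbf x+\boldsymbol\epsilon^{(l)}$, $l=1,2$, where $\mathbf x,\boldsymbol\epsilon^{(1)},\boldsymbol\epsilon^{(2)}$ are independent and $E\boldsymbol\epsilon^{(1)}=0$. The errors vanish in the intercept and in any exactly observed coordinate. Take $\mathbf z_j=(\mathbf w^{(1)})^{[j]}$.

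Then $E(\mathbf z_j|\mathbf x)$ is a unit triangular matrix times $\mathbf x^{[j]}$. Hence $\Gamma_j$ is nonsingular if and only if no nonzero polynomial of degree at most $j$ vanishes on the support of $(x_1,\dots,x_d)$. This holds for every $j$ when these covariates have a density.

A joint cumulant of coordinates of $\mathbf x$, of order at least two, equals the corresponding cumulant with one argument taken from $\mathbf w^{(2)}$ and the rest from $\mathbf w^{(1)}$. Also $E\mathbf x=E\mathbf w^{(1)}$, and the cumulants of $\boldsymbol\epsilon^{(1)}$ follow by subtraction. Thus $\Gamma_j$ and the moments of $\mathbf x$ are polynomials in observable moments. Their plug-in estimators are asymptotically linear by the delta method.

## 4. ASYMPTOTIC PROPERTIES

**Assumption 1**

i. All moments of $\mathbf x$ are finite, and those of order at most three are estimated consistently from the $\mathbf w_i$.

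ii. For each $j$, all moments of $\mathbf z_j$ are finite, $\Gamma_j$ is nonsingular, and $\hat\Gamma_j$ is a function of the $\mathbf w_i$ with
$$\hat\Gamma_j-\Gamma_j=n^{-1}\sum_{i=1}^n\xi_j(\mathbf w_i)+o_p(n^{-1/2}),\qquad E\xi_j=0,\quad E\|\xi_j\|^2<\infty .$$

We say that the assumption holds *up to order $M$* if (ii) is required only for $j\le M$.

**Assumption 2**

The function $\beta_0$ is continuous on $(0,1)$, $\mathbf x^\top\beta_0(\cdot)$ is almost surely strictly increasing, and $\int_0^1e^{t\|\beta_0(\tau)\|}d\tau<\infty$ for some $t>0$.

**Assumption 3**

i. The set $\Theta$ is open, and $\theta\mapsto g_\theta$ is continuously differentiable into $L^k(0,1)$ for every finite $k$.

ii. The space $\mathcal H=\{\mathbf e^\top\dot g_{\theta_0}:\mathbf e\in\mathbf R^q\}$ has dimension $q$.

iii. If $\|g_\theta-g_0\|_2\to0$, then $\theta\to\theta_0$.

**Remark 1**

Section 3.3 gives conditions for Assumption 1. Assumption 3 holds for linear families whose basis functions are linearly independent and lie in every $L^k$. It also holds for the splines $\alpha+\gamma\tau+\sum_{l=1}^{L-1}\gamma_l(\tau-\tau_l)_+$ with unknown ordered knots in $(0,1)$, provided the true $\gamma_l$ are nonzero. For (iii), note that every neighborhood of a true knot must eventually contain a fitted knot. The knots therefore converge, and then so do the linear pieces.

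**Theorem 1**

Under Assumptions 1 and 2, for every $\varepsilon\in(0,1/2)$ and finite $k$,

$$\sup_{\varepsilon\le\tau\le1-\varepsilon}\|\tilde\beta(\tau)-\beta_0(\tau)\|=o_p(1),\qquad \|\tilde\beta-\beta_0\|_k=o_p(1).$$

If Assumption 3 also holds, then $\tilde\theta\to\theta_0$ in probability.

**Theorem 2**

Suppose that Assumption 1 holds up to order $M$, Assumption 3 holds, $\|\beta_0\|_{2M}<\infty$, and $J_M$ has rank $q$. Start Step 3 from any consistent $\tilde\theta$, such as that of Theorem 1 under its assumptions. Then

$$\sqrt n(\hat\theta_n-\theta_0)\to N(0,AVA^\top)$$

in distribution. Here $A=(J_M^\top\Omega J_M)^{-1}J_M^\top\Omega$, and $V$ is the covariance matrix of

$$\psi_j=\mathbf c^{[j]\top}\Gamma_j^{-1}(\mathbf z_jy^j-\Gamma_j\mu_j-\xi_j\mu_j),\qquad j=1,\dots,M .$$

Theorems 1 and 2 also hold along sequences. Keep the law of $(\mathbf x,\mathbf w)$ fixed, and generate the $n$th sample from $\beta_n$, where $\|\beta_n-\beta_0\|_k\to0$ for all finite $k$. In Theorem 2, require $\mathbf c^\top\beta_n=g_{\theta_n}$ and center at $\theta_n$.

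**Remark 2**

If $g_\theta(\tau)$ is locally Lipschitz in $\theta$ uniformly in $\tau$, as it is for polynomials and for linear splines with fixed or unknown knots, Theorem 2 gives

$$\sup_{0<\tau<1}|g_{\hat\theta_n}(\tau)-g_0(\tau)|=O_p(n^{-1/2}).$$

No derivative of any other coefficient is assumed to exist.

The next result makes the rank condition explicit.

**Proposition 1**

Let Assumption 3 hold.

a. Suppose that $\int_0^1e^{t|g_0|}<\infty$ for some $t>0$. Then $J_M$ has rank $q$ for some $M$ if and only if no nonzero $h\in\mathcal H$ satisfies $E\{h(u)|g_0(u)\}=0$. In particular, this is so when $g_0$ is strictly monotone.

b. If $g_0$ is strictly monotone and each nonzero $h\in\mathcal H$ changes sign at most $q-1$ times, then $J_q$ has rank $q$. This covers polynomials and linear splines with fixed knots.

c. For linear splines with $L$ pieces and fixed or unknown knots, $J_{2L}$ has rank $q$ if $g_0$ takes distinct values at its $L+1$ knots, counting 0 and 1.

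For example, the slope in the simulations of Wei and Carroll has the form $\theta_1+\theta_2\Phi^{-1}(\tau)$ with $\theta_2>0$. By (b), two moments suffice for this family.

**Corollary 1**

Let Assumptions 1 and 2 hold, and let every component of $\beta_0$ be a linear spline with the same $L$ known pieces. Run Steps 2 and 3 with this spline family and $M=L+1$, taking $\mathbf c$ to be each of $\hat{\mathbf v}_0,\hat{\mathbf v}_l^\pm$ in turn. Combine the fits as in (3). The resulting estimators of $\beta_0$ at the knots are jointly root-$n$ consistent and asymptotically normal.

**Remark 3**

Corollary 1 applies to the replicate design. Leaving $f(\mathbf x|\mathbf w)$ nonparametric therefore does not cost the parametric rate in the spline model. This answers the question behind the conjecture of Wei and Carroll, although it does not determine the rate of their own plug-in estimator.

## 5. NECESSITY OF THE RANK CONDITION

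### 5.1 Model Setup

Let $d=2$. The covariate of interest is $x_1$, and $x_2$ is a mismeasured control:

$$y=a(u)+g_\theta(u)x_1+bx_2 .$$

The constant $b\ne0$ may be taken as known. The true intercept is $a_0$.

**Assumption 4**

i. We have $|x_1|\le1$, and the support of $x_1$ has $r\in\{2,3,\dots,\infty\}$ points. Also $x_2=x^*+\sigma N$, where $\sigma>0$ and $N$ is standard normal and independent of $(x_1,x^*,\mathbf w)$.

ii. For $\theta$ near $\theta_0$, $g_\theta(\tau)$ is Lipschitz in $(\theta,\tau)$ with constant $\Lambda$. The function $a_0$ is continuously differentiable with $a_0'\ge\Lambda+1$.

**Assumption 5**

On some open interval $I\subset(0,1)$, $g_0$ is real analytic and nonconstant, while $a_0$ is analytic on no subinterval of $I$.

**Remark 4**

The condition on $g_0$ holds for every nonconstant polynomial or spline. The intercept may be infinitely differentiable, and such intercepts are dense. Indeed, if $k$ is smooth and nowhere analytic, then for any $a$ the function $a+tk$ is nowhere analytic for all but countably many $t$, because each rational interval excludes at most one $t$.

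Fix any integer $s\ge1$. Let $\mathcal N(\delta)$ consist of the models $(a_0+k,g_\theta,b)$ with $\|\theta-\theta_0\|\le\delta$, $k\in C^\infty[0,1]$, and $|k^{(i)}|\le\delta$ for $0\le i\le s$. For small $\delta$, Assumption 4 makes all their conditional quantile functions strictly increasing. Define

$$R_n(\eta,\delta)=\inf_{T_n}\ \sup_{\mathcal N(\delta)}\ \mathrm{pr}(\|T_n-\theta\|\ge\eta),$$

where the infimum is over all estimators, including those that use the law of $(\mathbf x,\mathbf w)$.

### 5.2 Results

**Theorem 3**

Under Assumptions 3–5, suppose that $J_M$ has rank less than $q$ for every $M<r$. If $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$, then for every $C>0$,

$$\liminf_{n\to\infty}R_n(Cn^{-1/2},\delta_n)\ge1/2 .$$

**Theorem 4**

Under Assumptions 3 and 4, suppose that $r\le q$, that $a_0$ and $g_0$ are linear in $\tau$, and that $g_0$ is nonconstant. Then there is a finite $\kappa$ such that

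$$\liminf_{n\to\infty}R_n\{(\log n)^{-\kappa},\,1/\log n\}\ge1/2 .$$

To compare these bounds with Theorem 2, consider the *normal design*. Here $x_2$ is nondegenerate normal and independent of $x_1$. The vector $\mathbf w$ consists of $x_1$ and two replicates of $x_2$ with independent, centered, nondegenerate normal errors. The decomposition in Assumption 4 then holds with $x^*=E(x_2|\mathbf w)$. Call $\theta$ *root-$n$ estimable* if some estimator makes $\sqrt n(T_n-\theta)$ bounded in probability uniformly over $\mathcal N(\delta_n)$.

**Corollary 2**

In the normal design, let Assumptions 2–4 hold, with $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$.

a. If $J_M$ has rank $q$ for some $M<r$, then $\theta$ is root-$n$ estimable. Under Assumption 5, the converse holds.

b. Let the family be the polynomials of degree less than $q$, or the linear splines with $q$ fixed knots counting 0 and 1. Let $a_0$ and $g_0$ be linear, $g_0$ nonconstant, and $\delta_n=1/\log n$. If $r>q$, then $\theta$ is root-$n$ estimable. If $r\le q$, the logarithmic bound of Theorem 4 holds.

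**Remark 5**

In the setting of (b), the effect $\theta_1+\theta_2\tau$ of a treatment is estimable at the root-$n$ rate with three dose levels, and at no polynomial rate with two. This is not a failure of identification, since Theorem 1 applies within each dose group.

## 6. DISCUSSION

A parametric model for one coefficient function can give root-$n$ inference under measurement error, even though the rest of the model requires deconvolution. Under the conditions of Corollary 2(a), including Assumption 5, this happens exactly when the moments of $g_0(u)$ of order below $r$ determine $\theta$ to first order.

Our Theorem 1 does not contain Theorem 1 of Wei and Carroll. It needs no bounded support, differentiability, density estimate, or unique root. However, it requires nonsingular $\Gamma_j$ and exponential tails, and its uniformity is on compact subintervals. The improvement lies in Theorem 2, which needs only $2M$ moments of $\beta_0(u)$ and accepts any consistent starting value, and in the matching lower bounds.

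The lower bounds use a normal component in the unobserved control and do not cover constant $g_0$. We make no claim of efficiency or of good finite-sample behavior. High moments are noisy, so the method is most plausible for small $M$.

## APPENDIX

We prove Theorems 1 and 2 along sequences $\beta_n$, which includes the case $\beta_n=\beta_0$. Realize all samples from the same $(\mathbf x_i,\mathbf w_i,u_i)$. Write $y_i=\mathbf x_i^\top\beta_0(u_i)$ and $\mu_{j,n}=\int_0^1\beta_n^{[j]}$. The observed responses are $y_{ni}=\mathbf x_i^\top\beta_n(u_i)$.

### Lemma A.1

If Assumption 1 holds up to order $j$ and $\|\beta_0\|_{2j}<\infty$, then $\mu_{j,n}\to\mu_j$ and

$$\hat\mu_j-\mu_{j,n}=n^{-1}\sum_{i=1}^n\Gamma_j^{-1}\{\mathbf z_j(\mathbf w_i)y_i^j-\Gamma_j\mu_j-\xi_j(\mathbf w_i)\mu_j\}+o_p(n^{-1/2}).$$

**Proof.** By Hölder's inequality, $\beta_n^{[j]}\to\beta_0^{[j]}$ in $L^2$. Thus $\mu_{j,n}\to\mu_j$. By independence,

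$$\mathbf z_j(\mathbf w_i)(y_{ni}^j-y_i^j)=\mathbf z_j(\mathbf w_i)\mathbf x_i^{[j]\top}\{\beta_n(u_i)^{[j]}-\beta_0(u_i)^{[j]}\}$$

tends to zero in mean square, so its centered sample mean is $o_p(n^{-1/2})$. With probability tending to one,

$$\hat\mu_j-\mu_{j,n}=\hat\Gamma_j^{-1}\Big\{n^{-1}\sum_i\mathbf z_j(\mathbf w_i)y_{ni}^j-\Gamma_j\mu_{j,n}-(\hat\Gamma_j-\Gamma_j)\mu_{j,n}\Big\}.$$

Assumption 1 now gives the expansion. ∎

### Lemma A.2

Let Assumption 3 hold and let $J_M$ have rank $q$. Suppose that $\tilde\theta$ and a possibly random $\theta_n$ tend to $\theta_0$ in probability, and that $\hat{\mathbf m}-\mathbf m(\theta_n)=O_p(n^{-1/2})$. Then

$$\hat\theta_n-\theta_n=A\{\hat{\mathbf m}-\mathbf m(\theta_n)\}+o_p(n^{-1/2}).$$

**Proof.** By Assumption 3 and Hölder's inequality, $\mathbf m$ has the continuous derivative $J_M(\theta)$. Hence $\tilde A\to A$ in probability. Since $AJ_M$ is the identity $I_q$, there is a closed ball $B\subset\Theta$ centered at $\theta_0$ on which $\|I_q-AJ_M(\theta)\|\le1/8$.

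Let $T$ be the map (4). With probability tending to one, $T$ has Lipschitz constant at most $1/4$ on $B$, and $\tilde\theta,\theta_n\in B$. Since $T(\theta_0)-\theta_0=o_p(1)$, also $T(B)\subset B$ with probability tending to one. On these events $T$ has a fixed point $\theta^*\in B$, and

$$\|\hat\theta_n-\theta^*\|\le4^{-\log n}\operatorname{diam}B=o(n^{-1/2}),\qquad \|\theta^*-\theta_n\|\le\tfrac43\|T(\theta_n)-\theta_n\|=O_p(n^{-1/2}).$$

Finally,

$$0=\tilde A\{\hat{\mathbf m}-\mathbf m(\theta^*)\}=\tilde A\{\hat{\mathbf m}-\mathbf m(\theta_n)\}-\{I_q+o_p(1)\}(\theta^*-\theta_n).\qquad∎$$

### Proof of Consistency (Theorem 1)

We first check that the quadrature distribution has moments $m_0,\dots,m_{2K-1}$. Its total mass is $\mathbf e_0^\top H\mathbf e_0=1$. Put $U=H^{-1/2}H^+H^{-1/2}$. Since $H^+\mathbf e_i=H\mathbf e_{i+1}$ for $i<K-1$, we have $U^iH^{1/2}\mathbf e_0=H^{1/2}\mathbf e_i$ for $i<K$. For $i,j<K$, the moment of order $i+j+1$ is therefore

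$$\mathbf e_0^\top H^{1/2}U^{i+j+1}H^{1/2}\mathbf e_0=\mathbf e_i^\top H^+\mathbf e_j=m_{i+j+1}.$$

Nonsingularity of $\Gamma_1$ implies that of $S$, so no weight $(1\pm x_l)^2$ is almost surely zero. Let $\mathbf v$ be one of the directions in Section 3.1. By Assumption 2, $Q=\mathbf v^\top\beta_0$ is continuous and strictly increasing. By Lemma A.1, $\hat m_j(\hat{\mathbf v})\to\int Q^j$ in probability for each $j$. Every subsequence has a further subsequence along which this holds almost surely for all $j$, and it suffices to argue along that subsequence.

The law of $Q(u)$ has infinite support, so all its Hankel matrices are positive definite. Hence $K\to\infty$, and every moment of the quadrature distribution converges to that of $Q(u)$. Convergence of all moments to those of a law whose moment generating function is finite near zero implies weak convergence (Billingsley 1995, Theorems 30.1 and 30.2).

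The fitted quantile function $\tilde Q$ thus converges to $Q$ pointwise, and by monotonicity uniformly on compact subintervals. Since $\int\tilde Q^{2k}$ is bounded for each $k$, the convergence also holds in every $L^k$. As $\hat S\to S$, equation (3) gives both claims about $\tilde\beta$. Lastly,

$$\|g_{\tilde\theta}-g_0\|_2\le2\|\mathbf c^\top\tilde\beta-g_0\|_2+1/n,$$

so Assumption 3(iii) gives $\tilde\theta\to\theta_0$. ∎

### Proof of Asymptotic Normality (Theorem 2)

By Assumption 3(iii), $\theta_n\to\theta_0$. The $j$th entry of $\hat{\mathbf m}-\mathbf m(\theta_n)$ is $\mathbf c^{[j]\top}(\hat\mu_j-\mu_{j,n})$. By Lemma A.1, it equals the sample mean of $\psi_j$ plus $o_p(n^{-1/2})$. The central limit theorem and Lemma A.2 complete the proof. ∎

### Proof of Proposition 1

For $h=\mathbf e^\top\dot g_{\theta_0}$, the equation $J_M\mathbf e=0$ means that

$$\int_0^1P(g_0)h\,d\tau=0\quad\text{for all polynomials }P\text{ of degree less than }M. \tag{A.1}$$

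(a) The null spaces of $J_M$ decrease with $M$ and eventually stabilize. It suffices to show that (A.1) holds for all $M$ if and only if $E\{h(u)|g_0(u)\}=0$. The "if" part is clear. Conversely, by the Cauchy–Schwarz inequality, $z\mapsto\int he^{zg_0}$ is analytic in a strip around the imaginary axis. Under (A.1) all its derivatives vanish at zero, so it vanishes identically. The signed measure $B\mapsto E[h(u)1\{g_0(u)\in B\}]$ then has zero Fourier transform and is zero.

(b) Let $h\neq0$. Choose $P$ with simple zeros at the values that $g_0$ takes at the sign changes of $h$. Then $P$ has degree less than $q$, and $P(g_0)h$ has constant sign and is not almost everywhere zero. So (A.1) fails for $M=q$.

(c) Let $\gamma_0,\dots,\gamma_L$ now denote the values of $g_0$ at its knots. Each $h\in\mathcal H$ is affine on each piece. On the $l$th piece we can therefore write $h=g_0'\,\ell_l(g_0)$ with $\ell_l$ affine. Put $\ell_0=\ell_{L+1}=0$. Changing variables on each piece gives $\int_0^1P(g_0)h=\int_{\mathbf R}P\varrho$, where

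$$\varrho(v)=\sum_{l=0}^L(\ell_{l+1}-\ell_l)(v)\,1\{v>\gamma_l\}.$$

The function $\varrho$ vanishes outside the range of $g_0$ and is affine on each of the $L$ intervals between the ordered $\gamma_l$. It has at most $2L-1$ sign changes. As in (b), (A.1) with $M=2L$ forces $\varrho=0$ almost everywhere. Because the $\gamma_l$ are distinct, comparing the two sides of $\gamma_l$ gives $\ell_{l+1}=\ell_l$ for every $l$. Hence $h=0$. ∎

### Proof of Corollary 1

Parametrize the splines by their knot values. For each direction $\mathbf v$, let $\theta_n$ be the knot values of $\hat{\mathbf v}^\top\beta_0$. They converge to those of the strictly increasing spline $\mathbf v^\top\beta_0$, at which $J_{L+1}$ has full rank by Proposition 1(b). The starting values are consistent by Theorem 1, and $\hat{\mathbf m}-\mathbf m(\theta_n)$ has entries $\hat{\mathbf v}^{[j]\top}(\hat\mu_j-\mu_j)$.

By Lemmas A.1 and A.2, the errors $\hat\theta_n-\theta_n$ are jointly asymptotically linear over the $2d+1$ directions. Formula (3) applied to the functions $\hat{\mathbf v}^\top\beta_0$ returns $\beta_0$ exactly. The result follows from Slutsky's theorem. ∎

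### A Reduction for the Lower Bounds

Put $y^*=y-bx^*=a(u)+g_\theta(u)x_1+b\sigma N$. Given $x_1$, the pair $(x^*,\mathbf w)$ is independent of $y^*$ and has a law free of $(a,\theta)$. The data can thus be generated from $(y^*,x_1)$ by a randomization that does not involve the parameters.

Suppose two models in $\mathcal N(\delta)$ have values of $\theta$ at distance $2\eta$. Let $\mathrm{TV}_n$ be the total variation distance between their laws of $n$ copies of $(y^*,x_1)$. No estimate is at distance less than $\eta$ from both values, so

$$R_n(\eta,\delta)\ge(1-\mathrm{TV}_n)/2. \tag{A.2}$$

We take $b\sigma=1$, since other values only rescale $y^*$ and change constants. Let $\phi$ be the standard normal density. When $r<\infty$, let $\zeta_1,\dots,\zeta_r$ be the support of $x_1$.

### Proof of Theorem 3

The null spaces of $J_M$, $M<r$, are nested and nontrivial, so they share a unit vector $\mathbf e$. The function $h=\mathbf e^\top\dot g_{\theta_0}$ is bounded by Assumption 4 and satisfies

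$$\int_0^1hg_0^j\,d\tau=0,\qquad 0\le j<r-1. \tag{A.3}$$

Under the model $(a_0,\theta_0)$, define

$$W=E\{x_1h(u)N\,|\,y^*,x_1\},\qquad W_k=E\{k(u)N\,|\,y^*,x_1\},\quad k\in C_c^\infty(0,1).$$

We show that $W$ lies in the $L^2$ closure of the linear space $\{W_k\}$. Let $\omega(y^*,x_1)$ be square integrable and orthogonal to every $W_k$. We must prove that $E(\omega W)=0$.

*Step 1: an entire function.* Define

$$F(\alpha,\gamma)=E\int\omega(v,x_1)\,\phi(v-\alpha-\gamma x_1)\,dv .$$

Let $B$ bound $|a_0|+|g_0|$ on $[1/3,2/3]$. The density of $y^*$ given $x_1$ is at least $\phi(|v|+B)/3$. For complex $(\alpha,\gamma)$ in a bounded set, $|\phi(v-\alpha-\gamma x_1)|\le C_1e^{-v^2/2+C_1|v|}$ for some $C_1$. By the Cauchy–Schwarz inequality,

$$\Big\{E\int|\omega(v,x_1)|e^{-v^2/2+C_1|v|}dv\Big\}^2\le3E(\omega^2)\int\frac{e^{-v^2+2C_1|v|}}{\phi(|v|+B)}\,dv<\infty .$$

So $F$ is entire on $\mathbf C^2$ and may be differentiated under the integral. Conditioning on $u$ gives

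$$E(\omega W_k)=\int_0^1k\,\partial_\alpha F(a_0,g_0)\,d\tau,\qquad E(\omega W)=\int_0^1h\,\partial_\gamma F(a_0,g_0)\,d\tau. \tag{A.4}$$

The first integral vanishes for all $k$. By continuity, $\partial_\alpha F$ vanishes on the curve $\tau\mapsto(a_0(\tau),g_0(\tau))$.

*Step 2: $F$ does not depend on $\alpha$.* Shrink $I$ so that $g_0'\ne0$ on it. Over $I$, the curve is the graph of the continuous, nowhere analytic function $a_0\circ g_0^{-1}$.

Suppose that some $\partial_\alpha^jF$, $j\ge1$, is not identically zero on this graph, and take the least such $j$. Then $j\ge2$, and $\partial_\alpha^{j-1}F$ vanishes on the graph. Near a point of the graph where $\partial_\alpha^jF\ne0$, the implicit function theorem describes the zero set of $\partial_\alpha^{j-1}F$ as the graph of an analytic function of $\gamma$. This function must agree locally with $a_0\circ g_0^{-1}$, a contradiction.

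All $\partial_\alpha^jF$ with $j\ge1$ therefore vanish on the graph. So $F(\cdot,\gamma)$ is constant for each $\gamma\in g_0(I)$, and by analyticity $F(\alpha,\gamma)=F_0(\gamma)$ everywhere, for some entire $F_0$.

*Step 3: orthogonality.* By (A.4), $E(\omega W)=\int hF_0'(g_0)$. If $r=\infty$, this is zero by (A.3) and the Weierstrass theorem, because $g_0$ is bounded. If $r<\infty$, then $F$ is a sum of smooth functions of $\alpha+\zeta_i\gamma$, so

$$0=\prod_{i=1}^r(\partial_\gamma-\zeta_i\partial_\alpha)F=F_0^{(r)}.$$

Then $F_0'$ is a polynomial of degree at most $r-2$, and (A.3) again gives zero. We conclude that $\inf_kE(W+W_k)^2=0$.

*Step 4: two close models.* Fix $k$ and put $t=2Cn^{-1/2}$. For large $n$, the model $(a_0+tk,\theta_0+t\mathbf e)$ belongs to $\mathcal N(\delta_n)$. Let

$$D_t=k(u)+x_1\{g_{\theta_0+t\mathbf e}(u)-g_0(u)\}/t .$$

These variables are uniformly bounded, independent of $N$, and converge in $L^2$ to $k(u)+x_1h(u)$. The likelihood ratio of $(y^*,x_1)$ with respect to the model $(a_0,\theta_0)$ is

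$$\ell_t=E\{\exp(tD_tN-t^2D_t^2/2)\,|\,y^*,x_1\}.$$

The exponential equals $1+tD_tN+O(t^2)$ in $L^2$, and conditional expectation is a contraction. Hence $(\ell_t-1)/t\to W+W_k$ in $L^2$. Therefore

$$4\,\mathrm{TV}_n^2\le\{1+E(\ell_t-1)^2\}^n-1\to\exp\{4C^2E(W+W_k)^2\}-1 .$$

By Step 3, the limit can be made arbitrarily small. Now apply (A.2). ∎

### Proof of Theorem 4

We construct two models whose conditional moments agree up to order $M$, where in this proof $M=\lceil\log n\rceil$ and $n$ is large. Constants $C_1,C_2,\dots$ do not depend on $n$.

We use three facts about a polynomial $P$ of degree at most $l$:

- Markov's inequality gives $\sup|P'|\le l^2\sup|P|$ on $[-1,1]$.
- By Markov's inequality and Taylor's formula, enlarging $[-1,1]$ by $l^{-2}$ at each end multiplies $\sup|P|$ by at most $e$.
- Expansion in Legendre polynomials gives $\sup_{[0,1]}|P|\le(l+1)\|P\|_2$.

*Step 1: an oscillating intercept.* Write $\nu=2\tau-1$, $a_0=\alpha_0+\alpha_1\nu$, and $g_0=\gamma_0+\gamma_1\nu$, with $\gamma_1\ne0$. Put $D=2M+1$ and $\varepsilon=M^{-2s-2}$, and let $T_D$ be the Chebyshev polynomial of degree $D$. Define $a_+=a_0+\varepsilon T_D(\nu)$. The derivatives of $a_+-a_0$ of orders $0,\dots,s$ are at most $\varepsilon(2D^2)^s\le1/(2M)$.

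Introduce coordinates $(\nu,t)$ on the $(\alpha,\gamma)$ plane by

$$\alpha=\alpha_0+\alpha_1\nu+\varepsilon t,\qquad \gamma=\gamma_0+\gamma_1\nu .$$

The curve $(a_+,g_0)$ becomes $(\nu,T_D(\nu))$. Let $\mathcal P$ be the space of functions $\sum_{i=1}^rP_i(\alpha+\zeta_i\gamma)$, with each $P_i$ a polynomial of degree at most $M$, written in the coordinates $(\nu,t)$. Every $F\in\mathcal P$ satisfies

$$\prod_{i=1}^r\{\partial_\nu-\varepsilon^{-1}(\alpha_1+\zeta_i\gamma_1)\partial_t\}F=0. \tag{A.5}$$

Put $F^\circ(\tau)=\partial_tF\{\nu,T_D(\nu)\}$, a polynomial in $\tau$ of degree at most $MD$. Let $\mathcal V=\{F^\circ:F\in\mathcal P\}$, a finite-dimensional subspace of $L^2(0,1)$.

*Step 2: $F^\circ$ controls $F$.* Expand

$$\partial_tF(\cos\lambda_1,\cos\lambda_2)=\sum_{|j|,|l|\le M}c_{jl}e^{i(j\lambda_1+l\lambda_2)}.$$

The curve corresponds to $\lambda_2=D\lambda_1$, and the frequencies $j+Dl$ are distinct. Thus $|c_{jl}|\le\sup|F^\circ|$, and

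$$\sup_{[-1,1]^2}|\partial_tF|\le D^2(MD+1)\|F^\circ\|_2 .$$

By (A.5), $\partial_\nu^rF$ is a combination of derivatives of order $r-1$ of $\partial_tF$, with coefficients $O(\varepsilon^{-r})$. Markov's inequality gives $|\partial_\nu^rF|\le M^{C_1}\|F^\circ\|_2$ on the square.

Let $\Pi_F(\nu)$ be the Taylor polynomial of degree $r-1$ of $F(\cdot,0)$ at zero. On the square, $|F-\Pi_F|\le\sup|\partial_tF|+\sup|\partial_\nu^rF|$. The first two polynomial facts now give

$$|\partial_\nu^j\partial_t^l(F-\Pi_F)|\le M^{C_2}\|F^\circ\|_2\quad\text{on }[-1-M^{-2},1+M^{-2}]^2,\qquad j+l\le2. \tag{A.6}$$

In particular, $F^\circ=0$ implies $F=\Pi_F$.

*Step 3: matching moments.* Let $\rho=M^{-\kappa_1}$. Choose $\kappa_1$ so large that $M^{C_2}\rho\le1/2$, and that every $f\in\mathcal V$ with $\|f\|_2\le\rho$ has derivatives of orders $0,\dots,s$ bounded by $M^{-2}/2$. The first and third polynomial facts make this possible. Let $\eta=M^{-\kappa_2}$, with $\kappa_2\ge1$ to be chosen.

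Since $r-1\le q-1$, the Borsuk–Ulam theorem says that a continuous map from the unit sphere of $\mathbf R^q$ to $\mathbf R^{r-1}$ takes equal values at some antipodal pair. There is thus a unit vector $\mathbf e$ for which $\theta_\pm=\theta_0\pm\eta\mathbf e$ satisfy

$$\int_0^1g_{\theta_+}^j=\int_0^1g_{\theta_-}^j,\qquad j\le r-1. \tag{A.7}$$

For $f\in\mathcal V$ with $\|f\|_2\le\rho$, put $a_-=a_++\varepsilon f$. Let $\Delta_f(F)$ be the integral over $\tau$ of $F$ along the curve $(a_-,g_{\theta_-})$, minus its integral along $(a_+,g_{\theta_+})$. Since $\Pi_F$ is a polynomial of degree at most $r-1$ in $\gamma$, (A.7) gives $\Delta_f(F)=\Delta_f(F-\Pi_F)$.

The linear functional $\Delta_f$ therefore vanishes when $F^\circ=0$. Hence $\Delta_f(F)=\int G(f)F^\circ$ for a unique $G(f)\in\mathcal V$, which depends continuously on $f$.

In the coordinates $(\nu,t)$, the two curves lie within $C_3\eta/\varepsilon$ of $(\nu,T_D(\nu)+f)$ and $(\nu,T_D(\nu))$, respectively. For large $\kappa_2$, all these points lie in the enlarged square. Taylor's formula and (A.6) give

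$$\Big|\Delta_f(F)-\int_0^1fF^\circ\Big|\le M^{C_2}\|F^\circ\|_2\big(\|f\|_2^2+C_4\eta/\varepsilon\big).$$

It follows that $\|f-G(f)\|_2\le M^{C_2}(\rho^2+C_4\eta/\varepsilon)\le\rho$ once $\kappa_2$ is large enough. So $f\mapsto f-G(f)$ maps the closed ball of radius $\rho$ in $\mathcal V$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $G(f)=0$.

For this $f$, both models $(a_\pm,\theta_\pm)$ lie in $\mathcal N(1/M)\subset\mathcal N(1/\log n)$. Since $\Delta_f$ vanishes on $\mathcal P$, the two variables $a_\pm(u)+\zeta_ig_{\theta_\pm}(u)$ have the same first $M$ moments, for every $i$.

*Step 4: total variation.* These variables are bounded by a constant $B$. Fix $i$, let $d_j$ be the difference of their $j$th moments, and let $p_\pm$ be the two densities of $y^*$ given $x_1=\zeta_i$. In terms of Hermite polynomials, $(p_+-p_-)/\phi=\sum_{j>M}d_j\mathrm{He}_j/j!$. By the Cauchy–Schwarz inequality and orthogonality,

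$$\int|p_+-p_-|\le\Big(\sum_{j>M}\frac{d_j^2}{j!}\Big)^{1/2}\le2\Big(\sum_{j>M}\frac{B^{2j}}{j!}\Big)^{1/2}=o(e^{-M})=o(1/n).$$

Thus $\mathrm{TV}_n\to0$. Since $\|\theta_+-\theta_-\|=2\eta$ and $\eta\ge(\log n)^{-\kappa_2-1}$, (A.2) proves the theorem with $\kappa=\kappa_2+1$. ∎

### Proof of Corollary 2

No nonzero polynomial of degree less than $r$ vanishes on the support of $(x_1,x_2)$. By Section 3.3, Assumption 1 holds up to every order $M<r$.

Take any sequence of models in $\mathcal N(\delta_n)$. It converges to $\beta_0$ in every $L^k$. If $r=\infty$, Theorem 1 gives a consistent starting value along this sequence.

If $r<\infty$, apply Theorem 1 with covariates $(1,x_2)$ within each of the groups $x_1=\zeta_1$ and $x_1=\zeta_2$. This estimates $a_0+\zeta_1g_0$ and $a_0+\zeta_2g_0$ consistently in $L^2$. Their difference divided by $\zeta_1-\zeta_2$ estimates $g_0$, and Step 2 applied to it gives a consistent $\tilde\theta$.

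If $J_M$ has rank $q$ for some $M<r$, Theorem 2 now shows that $\sqrt n(\hat\theta_n-\theta_n)$ has the same normal limit along every such sequence. It is therefore bounded in probability uniformly over $\mathcal N(\delta_n)$. The converse in (a) is Theorem 3.

In (b), the case $r>q$ follows from (a) and Proposition 1(b) with $M=q$. The case $r\le q$ is Theorem 4. ∎
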